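# WORST-CASE RATES FOR A HYBRID CONJUGATE GRADIENT-STEEPEST DESCENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Messerli's normalized Fletcher-Reeves algorithm reverts to steepest descent whenever the squared cosine between search direction and gradient falls below a design parameter $\beta$. The gain and the cost of a given $\beta$ are determined in terms of the condition number $\kappa$. On quadratic functions, the worst-case number of steps per digit is of exact order $\sqrt\kappa+\kappa\sqrt\beta$. For every $\beta\le 1/4$, the limiting speed-up over steepest descent is found in closed form; it is about $\sqrt{2/\beta}$ for small $\beta$. On smooth strongly convex functions, the number of steps per digit is $O(\kappa+\sqrt\kappa/\beta)$, improving on the known $O(\kappa/\beta)$. The second term is necessary up to a logarithm, at least when $\beta$ is not exponentially small. Thus $\beta=\kappa^{-1/2}$ retains the order $\kappa$ of steepest descent in general, while achieving order $\kappa^{3/4}$ on quadratics.

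## I. INTRODUCTION

A standard way to make a conjugate gradient method safe is to restart it when the search direction becomes nearly orthogonal to the gradient. Messerli [1] built this test into a normalized form of the Fletcher-Reeves algorithm [2], obtaining a family $A_3(\beta)$ which joins steepest descent ($\beta=1$) to conjugate gradients ($\beta=0$). He proved convergence, and observed that the overall benefit of such interleaving was unknown. His experiments used periodic restarts and did not involve $\beta$. We ask how much of the speed of conjugate gradients survives a given $\beta$, and how small $\beta$ can be before the guarantee of steepest descent is lost.

Earlier results do not answer either question. The normalized direction reappears in the conjugate subgradient methods of Wolfe and Lemaréchal [3], and in the method of shortest residuals [4]. Angle tests have been used to prove global convergence [5] and nonconvex complexity bounds [6]. Restarting at fixed intervals on quadratics goes back to Forsythe [7], and rate bounds without restarts are given in [8]. The closest result is that of de Klerk, Glineur and Taylor [9], which is sharp for arbitrary directions passing the angle test. It gives about $\kappa/\beta$ steps per factor $e$ for small $\beta$, and so can only become worse as $\beta$ decreases. Hybrids which fall back on accelerated gradient steps attain the order $\sqrt\kappa$ [10], but their analysis does not apply to the angle test.

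Both questions are answered below, the second to within a logarithm. The answer to the first is not the obvious one. If the gradient norms were constant, the test would permit about $1/\beta$ conjugate steps in succession, suggesting a speed-up of order $1/\beta$. The true order is $\beta^{-1/2}$.

## II. THE ALGORITHM: DESCRIPTION AND THEORY

Let $f:R^n\to R$ be $\mu$-strongly convex with $L$-Lipschitz gradient $g$, and let $\kappa=L/\mu\ge2$. We take the minimizer and the minimum value to be zero, and write $f_i=f(x_i)$, $g_i=g(x_i)$. The unsubscripted letters $c,C$ denote positive absolute constants.

**Algorithm $A_3(\beta)$** Let $\beta\in(0,1]$ and $p_0=-g_0$. While $g_i\ne0$, let $x_{i+1}$ minimize $f$ on the ray $x_i+\lambda p_i$, $\lambda\ge0$. For $i\ge1$,

$$(1)\qquad \beta_i=\frac{\|p_{i-1}\|^2}{\|p_{i-1}\|^2+\|g_i\|^2},\qquad p_i=\begin{cases}(1-\beta_i)p_{i-1}-\beta_ig_i&\text{if }\beta_i\ge\beta,\\ -g_i&\text{otherwise.}\end{cases}$$

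The second alternative is called a *break*. Exact minimization and (1) give

$$(2)\qquad \langle p_i,g_{i+1}\rangle=0,\qquad \langle p_i,g_i\rangle=-\|p_i\|^2 .$$

A *run* extends from the initial point, or from a break, to the next break. When a single run is discussed, its points are numbered $0,\dots,m$. With $a_j=\|g_j\|^2$ and $W_j=\sum_{i\le j}1/a_i$, induction gives

$$(3)\qquad p_j=-\frac1{W_j}\sum_{i\le j}\frac{g_i}{a_i},\quad \|p_j\|^2=\frac1{W_j}\quad(0\le j<m),\qquad \beta_j=\frac1{a_jW_j}\quad(1\le j\le m).$$

Let $R_k$ be the supremum of $f_k/f_0$ over all dimensions, functions and starting points, for given $\beta$ and $\kappa$. Define

$$N_{\rm all}=\limsup_{k\to\infty}\frac{k}{\log(1/R_k)},$$

and define $N_{\rm quad}$ likewise, using quadratic functions only. These are the worst-case numbers of steps per factor $e$. For steepest descent, both are asymptotic to $\kappa/4$ [9].

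**Quadratic functions** Let $f(x)=\frac12\langle x,Qx\rangle$. A run then consists of conjugate gradient steps [1, Proposition 5], and we use the following classical facts [11, 12]. The gradients of a run are mutually orthogonal, its steps are $Q$-conjugate, and $x_j$ minimizes $f$ on $x_0+\operatorname{span}(g_0,\dots,Q^{j-1}g_0)$. Moreover

$$(4)\qquad f_j\le \frac{f_0}{\cosh^2 j\omega},\qquad \omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac2{\sqrt\kappa}.$$

For each $j$, conjugate gradients attains equality in (4) on some problem.

Put $\Gamma_1(t)=2t$, and $\Gamma_m(t)=2t+4(m-1)^2t/(t-2)$ for $m\ge2$, $t>2$. For $\beta<1/2$ define

$$(5)\qquad \sigma=\sigma(\beta)=\min_{m\ge1}\frac{\Gamma_m(1/\beta)}{4m}=\frac1{1-2\beta}\,\min_{m\ge1}\Big(m-2+\frac1{2\beta m}\Big),$$

and let $\sigma=1$ for $\beta\ge1/2$. The minimum is attained at the largest integer $m$ with $m(m-1)\le1/(2\beta)$. Thus $\sigma$ is of exact order $\beta^{-1/2}$, and $\sigma\sim\sqrt{2/\beta}$ as $\beta\to0$.

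**Lemma 1** Let $f$ be quadratic and $\beta<1/2$. A run of length $m$ which begins and ends with a break satisfies $f_0/f_m\ge1+4\sigma m/\kappa$.

Proof: Let $z=\sum_{j<m}(-1)^j(x_{j+1}-x_j)$. Then $Qz=-g_0+2g_1-2g_2+\dots\pm g_m$, and conjugacy gives $\langle z,Qz\rangle=2(f_0-f_m)$. Since $\|Qz\|^2\le L\langle z,Qz\rangle$,

$$(6)\qquad 2L(f_0-f_m)\ge a_0+a_m+4\sum_{0<j<m}a_j .$$

Next, $\langle g_j,x_m\rangle=\langle x_j,g_m\rangle=2f_m$ for all $j\le m$. Bessel's inequality yields $4f_m^2W_m\le\|x_m\|^2\le2f_m/\mu$. Hence

$$(7)\qquad 2\mu f_m\le1/W_m=\beta_ma_m\le\beta a_m .$$

Applied to the preceding run, (7) gives $2\mu f_0\le\beta a_0$. The numbers $t_j=a_j/(2\mu f_m)$ therefore satisfy $\sum_j1/t_j\le1$ and $t_0,t_m\ge1/\beta$.

Let $t\ge1/\beta$ be the harmonic mean of $t_0$ and $t_m$. Then $t_0+t_m\ge2t$, and Cauchy's inequality gives $\sum_{0<j<m}t_j\ge(m-1)^2/(1-2/t)$. By (6),

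$$\kappa(f_0/f_m-1)\ge\Gamma_m(t).$$

The function $\Gamma_m$ has its least value $4m^2$ at $t=2m$, and increases thereafter. If $2m\le1/\beta$, then $\Gamma_m(t)\ge\Gamma_m(1/\beta)\ge4m\sigma$. Otherwise $m>1/(2\beta)\ge\sigma$, and again $\Gamma_m(t)\ge4m\sigma$.

**Theorem 1** Let $f$ be quadratic, $0<s\le\sigma$, and $A=1+4s^2/\kappa$. Then

$$(8)\qquad f_k\le A^{\,2-k/s}f_0\qquad\text{for all }k.$$

Proof: Divide the $k$ steps into runs, the last possibly incomplete. A run of length $m\ge s$ divides $f$ by at least

$$\cosh^2m\omega\ge(\cosh^2s\omega)^{m/s}\ge A^{m/s},$$

by (4) and the convexity of $\log\cosh$. If $m<s$, then $\beta<1/2$, and lemma (1) gives the divisor $1+(m/s)(A-1)\ge A^{m/s}$, unless the run is the first or the last. Those two runs have divisor at least $1\ge A^{m/s-1}$. Multiplying gives (8).

The next lemma turns the case of equality in (6) into a repeating orbit. That $m$-step restarting has two-cycles in dimension $m+1$ is known from [7]; here the breaks must be produced by the test itself.

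**Lemma 2** Let $m\ge2$ and $t>2$, or let $m=1$ and $t=2$. Put $\Gamma=\Gamma_m(t)$, $\mu=1/(\kappa-1)$, and

$$b_0=b_m=t,\qquad b_j=\frac{(m-1)t}{t-2}\quad(0<j<m),\qquad w_j=\sum_{i\le j}\frac1{b_i}.$$

Suppose that

$$(9)\qquad b_jw_j\le1/\beta\quad(0<j<m),\qquad te^{-\mu\Gamma}>1/\beta .$$

Then there is a quadratic problem in $R^{m+1}$ on which every run has length $m$ and divides $f$ by at most $e^{\mu\Gamma}$. Consequently $N_{\rm quad}\ge m(\kappa-1)/\Gamma$.

Proof: Take orthogonal vectors $u_0,\dots,u_m$ with $\|u_j\|^2=b_j$. Let $\nu_0=\nu_m=1$, and $\nu_j=2$ otherwise. Define

$$y_j=u_{j+1}-u_j,\qquad c_j=\nu_jb_j+\nu_{j+1}b_{j+1},\qquad Q=\mu I+\sum_{j<m}\frac{y_jy_j^T}{c_j}.$$

If $z$ has coordinates $z_j$ in the basis $u_j/\sqrt{b_j}$, then $\langle z,y_j\rangle^2/c_j\le z_j^2/\nu_j+z_{j+1}^2/\nu_{j+1}$. These bounds sum to $\|z\|^2$. So the spectrum of $Q$ lies in $[\mu,1+\mu]=[\mu,\kappa\mu]$.

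Start conjugate gradients with $g_0=u_0$. Since $Q$ is irreducible tridiagonal, $g_j$ is a multiple of $u_j$. To find the multiple, put

$$\pi_0=1,\qquad \pi_{j+1}=\pi_j+\mu c_j\sum_{i\le j}\frac{\pi_i}{b_i},\qquad \xi=\sum_{j\le m}\frac{\pi_ju_j}{b_j}.$$

Substitution shows that $Q\xi$ is a multiple of $u_m$. Hence $\langle\xi,g_j-g_0\rangle=\langle Q\xi,x_j-x_0\rangle=0$ for $j\le m$, and $g_j=u_j/\pi_j$.

The $\pi_j$ increase, so $\pi_{j+1}\le\pi_j(1+\mu c_jw_j)$. Now $\sum c_j=\Gamma$, $c_j=c_{m-1-j}$, and $w_j+w_{m-1-j}=w_m=1$. Therefore $\sum c_jw_j=\Gamma/2$, and $\pi_m^2\le e^{\mu\Gamma}$. By (3),

$$\frac1{\beta_j}=\sum_{i\le j}\frac{b_j\pi_i^2}{b_i\pi_j^2}.$$

This is at most $b_jw_j$, and for $j=m$ it is at least $t/\pi_m^2$. By (9), the first break occurs exactly at $m$.

Finally, the isometry $u_j\mapsto u_{m-j}$ commutes with $Q$ and sends $g_0$ to $\pi_mg_m$. Each run is thus a reflected copy of its predecessor, scaled by $1/\pi_m$. This completes the proof.

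**Theorem 2** For all $\beta\in(0,1]$ and $\kappa\ge2$,

$$(10)\qquad c(\sqrt\kappa+\kappa\sqrt\beta)\le N_{\rm quad}\le C(\sqrt\kappa+\kappa\sqrt\beta).$$

For $\beta\le1/4$,

$$(11)\qquad \frac{\kappa-1-24/\beta}{4\sigma}\le N_{\rm quad}\le\frac{\kappa+2\sigma^2}{4\sigma}.$$

In particular, $N_{\rm quad}\sim\kappa/(4\sigma)$ whenever $\beta\le1/4$ and $\beta\kappa\to\infty$.

Proof: Theorem (1) gives $N_{\rm quad}\le s/\log(1+4s^2/\kappa)\le\kappa/(4s)+s/2$. The choices $s=\min(\sigma,\sqrt\kappa)$ and $s=\sigma$ give the two upper bounds.

For the lower bound in (11), let $T=1/\beta\ge4$, $\mu=1/(\kappa-1)$ and $\delta=24\mu T$. We may assume $\delta\le1$. Take the minimizing $m\ge2$ described after (5), and $t=(1+\delta)T$. Then $b_jw_j\le2(m-1)\le T$ for $0<j<m$. Also $\Gamma_m(T)\le2T+8(m-1)^2\le6T$, so

$$\Gamma_m(t)\le(1+\delta)\Gamma_m(T)\le12T,\qquad e^{\mu\Gamma_m(t)}\le e^{\delta/2}<1+\delta .$$

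Thus (9) holds, and $N_{\rm quad}\ge(\kappa-1)/(4\sigma(1+\delta))\ge(\kappa-1)(1-\delta)/(4\sigma)$, as required.

For the lower bound in (10), suppose first that $\beta\kappa\ge100$. If $\beta\le1/4$, use (11). Otherwise lemma (2) gives $N_{\rm quad}\ge c\kappa$, with $(m,t)=(2,5)$ for $\beta\le3/4$ and $(m,t)=(1,2)$ for $\beta>3/4$.

If $\beta\kappa<100$, we need only show $N_{\rm quad}\ge c\sqrt\kappa$. Even with breaks, $x_k$ lies in the affine space over which $k$ conjugate gradient steps minimize. Sharpness of (4) therefore gives $N_{\rm quad}\ge1/(2\omega)$. This completes the proof.

**Remark 1** In $R^n$, a run ending in a break has $m\le n-1$, since its gradients are orthogonal and nonzero. For fixed $n\ge3$, the same proofs give (8) and (11) with the minimum in (5) restricted to $m\le n-1$.

**Strongly convex functions** For general $f$, the angle test allows a single step to be very poor. However, $-p_i$ is the slope of an affine minorant of $f$, and the test forces the error of this minorant to be forgotten at rate $\beta$. The minorant is the aggregate linearization of bundle methods [3, 13].

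**Theorem 3** Let $M=2\kappa+6\sqrt\kappa/\beta$. For every $f$ and $x_0$,

$$(12)\qquad f_k\le(1-1/M)^kf_0\qquad\text{for all }k.$$

Hence $N_{\rm all}\le2\kappa+6\sqrt\kappa/\beta$.

Proof: Let $\Delta_i=f_i-f_{i+1}$ and $h_i=x_{i+1}-x_i$. Since $\langle g_{i+1},h_i\rangle=0$, strong convexity, smoothness and (2) give

$$\Delta_i\ge\frac\mu2\|h_i\|^2,\qquad \Delta_i\ge\frac{\|g_{i+1}-g_i\|^2}{2L}\ge\frac{\|p_i\|^2}{2L}.$$

Thus $\langle p_i,h_i\rangle\le2\sqrt\kappa\,\Delta_i$.

Let $\tau_i$ be the tangent affine function of $f$ at $x_i$. Put $\ell_i=\tau_i$ at the start of a run, and $\ell_i=(1-\beta_i)\ell_{i-1}+\beta_i\tau_i$ otherwise. Then $\ell_i\le f$, and $\ell_i$ has gradient $-p_i$. The error $\varepsilon_i=f_i-\ell_i(x_i)\ge0$ vanishes at the start of a run. Elsewhere $\varepsilon_{i+1}=(1-\beta_{i+1})(\varepsilon_i-\Delta_i+\langle p_i,h_i\rangle)$. In either case,

$$(13)\qquad \varepsilon_{i+1}\le(1-\beta)\varepsilon_i+2\sqrt\kappa\,\Delta_i .$$

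From $\ell_i(x_i/2)\le f(x_i/2)\le f_i/2-\mu\|x_i\|^2/8$ we obtain

$$(14)\qquad f_i\le2\varepsilon_i+\|p_i\|\|x_i\|-\frac\mu4\|x_i\|^2\le2\varepsilon_i+\frac{\|p_i\|^2}{\mu}\le2\varepsilon_i+2\kappa\Delta_i .$$

Put $\Phi_i=Mf_i+3\varepsilon_i/\beta$. By (13) and (14),

$$\Phi_i-\Phi_{i+1}\ge2\kappa\Delta_i+3\varepsilon_i\ge f_i+\varepsilon_i\ge\Phi_i/M .$$

Since $\Phi_0=Mf_0$, (12) follows.

The following result shows that the term $\sqrt\kappa/\beta$ cannot be reduced by more than a logarithm.

**Theorem 4** There is $c>0$ such that, whenever $\exp(-c\sqrt\kappa)\le\beta\le1/4$,

$$(15)\qquad N_{\rm all}\ge\frac{c\sqrt\kappa}{\beta\log(1/\beta)} .$$

We shall prescribe a trajectory and then interpolate a function, as is done for subspace methods in [14]. The trajectory combines the slow spiralling found by Powell [15] with the supply of new orthogonal directions familiar from Nemirovski and Yudin [16]. Put

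$$K=\sqrt\kappa,\qquad \Lambda=3+\log(1/\beta),\qquad q=1-1350\Lambda/K .$$

By taking $c$ small, we may make $q$ as close to 1 as desired; in particular $q\ge0.99$. Let $m\ge4$ be the least integer with $q+m>1/\beta$.

We construct runs $r=0,1,\dots$ in a Hilbert space. Within run $r$, vectors are measured in units of $q^{r/2}$, and inner products in units of $q^r$. A *new* vector is a unit vector orthogonal to all vectors used so far. A run starts with $\|g_0\|^2=1/q$. Take $g_1$ and $g_2$ new, and put

$$(16)\qquad \begin{aligned}&W_j=q+j,\qquad V_j=qg_0+g_1+\dots+g_j,\qquad p_j=-V_j/W_j\quad(j<m),\\ &g_{j+1}=g_j+p_j+W_j^{-1/2}e_{j+1}\qquad(2\le j<m,\ e_{j+1}\text{ new}),\\ &x_{j+1}=x_j+\lambda_jp_j,\qquad \lambda_0=\tfrac12,\quad\lambda_1=\tfrac32,\quad\lambda_j=1\ \ (j\ge2).\end{aligned}$$

The pair $(x_m,g_m)$ starts the next run. By induction, $\|g_j\|=1$, $\langle g_j,V_{j-1}\rangle=0$ and $\|V_j\|^2=W_j$ for $1\le j\le m$. Thus (1)-(3) hold, with $\beta_j=1/W_j$ and a break exactly at $m$. Also $\sum_{j<m}\|p_j\|^2\le\Lambda$.

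For any two points $i\le j$ of the whole trajectory, define

$$B_{ij}=\langle g_j,x_j-x_i\rangle,\qquad F_{ij}=\langle g_i,x_i-x_j\rangle,$$

$$S_{ij}=\sum_{i\le k<j}\|p_k\|^2,\qquad D_{ij}=\|g_i-g_j\|^2+\|x_i-x_j\|^2 .$$

**Lemma 3** For all $i<j$,

$$(17)\qquad KB_{ij}+27S_{ij}\ge D_{ij},\qquad KF_{ij}-27S_{ij}\ge D_{ij}.$$

Proof: Within a run, consider the recurrence

$$(18)\qquad y_{j+1}=y_j-v_j/W_j,\qquad v_{j+1}=v_j+y_{j+1}\qquad(j\ge k),$$

started at an index $k\ge2$. If $z$ lies in the span of the gradients up to $g_k$, then $(\langle z,g_j\rangle,\langle z,V_j\rangle)$ solves (18). In particular, the initial values $(1,1)$ give $y_j=\langle g_k,g_j\rangle$. For any solution, put $v_{k-1}=v_k-y_k$. Substitution gives

$$(19)\qquad H_{j+1}=H_j-\frac{y_{j+1}^2}{W_{j-1}},\qquad\text{where } H_j=y_j^2+\frac{v_{j-1}^2}{W_{j-1}} .$$

(i) *We have $0\le B_{ij}\le2$, in the units of the run in which $j$ has an index from $1$ to $m$.*

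We use induction on that run, writing $i\le0$ when $x_i$ is its starting point or an earlier point. For $j=1,2$ we have $B_{ij}=0$. By (16),

$$(20)\qquad y_j=1-B_{ij},\qquad v_j=\langle V_j,x_i-x_j\rangle$$

solve (18) from $k=\max(2,i+1)$, with $y_k=1$. If $i\ge2$, then $v_k=1$, and so

$$(21)\qquad B_{ij}=\tfrac12\|g_{i+1}-g_j\|^2\in[0,2].$$

If $i=1$, then $v_2=3/2$. If $i\le0$, then $v_2=\lambda_0+\lambda_1-qB_{i0}$, which lies in $[0,2]$ by induction.

Since $y_j$ is affine in $v_2$, it suffices to prove $|y_j|\le1$ for $v_2=0$ and $v_2=2$. For $v_2=0$ we get $(y_3,v_3)=(1,1)$, so $y_j=\langle g_3,g_j\rangle$ for $j\ge3$. For $v_2=2$ and $q=1$, (18) gives

$$(y_3,\dots,y_7)=\Big(\frac13,-\frac14,-\frac23,-\frac{65}{72},-\frac{41}{42}\Big),\qquad H_7=\Big(\frac{41}{42}\Big)^2+\frac17\Big(\frac{37}{72}\Big)^2<0.991 .$$

The strict inequalities $|y_3|,\dots,|y_7|,H_7<1$ persist for $q$ near 1. By (19), they give $|y_j|<1$ for all later $j$.

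(ii) *Relations (17) hold if $2\le i<j\le m$ in one run.*

Drop the subscripts $ij$. By (16),

$$(22)\qquad x_i-x_j=g_i-g_j+\sum_{i\le k<j}W_k^{-1/2}e_{k+1}.$$

Hence $F=\frac12\|g_i-g_j\|^2$ and $D\le6F+2S$. Since $\|g_i-g_{i+1}\|^2=2/W_i\le2S$, (21) gives $F\le2S+2B$. Thus $D\le14S+12B$, which proves the first relation.

For the second, take the solution $y_k=\langle g_i,g_k\rangle$, for which $H_i=1$ and $v_{i-1}=0$. Put

$$d=j-i,\qquad \eta=1-y_j^2\le2F,\qquad Y=\sum_{i<k\le j}y_k^2 .$$

By (19), $Y+v_{j-1}^2\le W_j\eta$, and $H_k\ge H_j\ge1-\eta$ for $i\le k\le j$. Summing the identity $y_{k+1}v_k-y_kv_{k-1}=y_k^2-v_k^2/W_k$ over $i\le k<j$ then gives

$$d(1-\eta)\le\sum_{i<k\le j}H_k=2Y+\eta-y_jv_{j-1}\le\big(\tfrac52W_j+1\big)\eta .$$

As $d+1\le W_j$, it follows that $d\le7W_jF$. The terms $1/W_k$ decrease, so $S\le d\Lambda/j\le14\Lambda F$. Therefore $27S+D\le(406\Lambda+6)F\le KF$.

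(iii) *Relations (17) hold for all other pairs.*

Use the units of the run in which $i$ has an index from $1$ to $m$, counting the initial point as index $m$ of run $-1$. Either $i=1$, or $j$ lies in a later run. In both cases

$$\tfrac12\le S_{ij}\le\Lambda/(1-q)=K/1350 .$$

In view of (i), it suffices to prove $D_{ij}\le27S_{ij}$ and $F_{ij}\ge1/25$.

First, $\|g_i-g_j\|^2\le4\le8S_{ij}$. Also

$$\|x_j-x_i\|^2=\sum_{i\le k<j}\lambda_k^2\|p_k\|^2+2\sum_{i\le k<j}\lambda_k\langle p_k,x_k-x_i\rangle .$$

Consider the terms $\lambda_k\langle p_k,x_k-x_i\rangle$ belonging to one run, in its own numbering and units. The term with $k=0$ is $-B_{i0}/2\le0$. The term with $k=1$ is zero or $\lambda_1(\frac12-qB_{i0})/W_1\le\frac34$. By (18) and (20), the terms with $k\ge2$ equal $B_{i,k+1}-B_{ik}$, and so total at most 2.

Each run therefore contributes at most $11/2$ to the doubled sum, in its own units. For the run of $i$, this is at most $11S_{ij}$. Every later run involved contributes $\|p_0\|^2\ge1$ to $S_{ij}$, in its own units. Hence $\|x_j-x_i\|^2\le(\frac94+11+\frac{11}2)S_{ij}$, and $D_{ij}\le27S_{ij}$.

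It remains to bound $F_{ij}$. In any run, $\langle g_0,g_j\rangle$ and $\langle g_1,g_j\rangle$ both arise from (18) with $(y_2,v_2)=(0,1)$. They thus have a common value $\zeta_j$ for $j\ge2$, and Bessel's inequality gives $|\zeta_j|\le(1+q)^{-1/2}\le0.71$.

For the starting point $x_0$ of a run and any later point $x_j$, let $\gamma=\langle g_0,x_0-x_j\rangle/\|g_0\|^2$. We claim that $|\gamma-1|\le0.96$. For $j=1$, $\gamma=\frac12$. For $2\le j\le m$, (16) and (22) give

$$\gamma=\frac12+\frac{3q}{2(1+q)}-q\zeta_j .$$

If $x_j$ lies beyond the run, let $\gamma'$ be the corresponding number for $x_m$. Every step after $x_m$ is a multiple of $g_m$ plus a combination of subsequent new vectors. Hence

$$(23)\qquad \langle z,x_m-x_j\rangle=\gamma'\langle z,g_m\rangle\qquad\text{for }z\in\operatorname{span}(g_0,\dots,g_m),$$

and $\gamma=\frac12+\frac{3q}{2(1+q)}+q\zeta_m(\gamma'-1)$. Induction on the number of intervening breaks gives $|\gamma-1|\le0.25+0.71$, as claimed.

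If $i=1$, then $F_{ij}$ equals $\frac3{2(1+q)}-\zeta_j$ or $\frac3{2(1+q)}+\zeta_m(\gamma'-1)$. Both are at least $0.75-0.71$. If $i\ge2$, then (22) and (23) give $F_{ij}=1+\langle g_i,g_m\rangle(\gamma'-1)\ge0.04$. This completes the proof.

**Proof of theorem (4)** The interpolation theorem [17, Theorem 4] states that finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a $\mu$-strongly convex function with $L$-Lipschitz gradient if and only if, for all ordered pairs,

$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\frac{\frac1L\|g_i-g_j\|^2+\mu\|x_i-x_j\|^2-\frac{2\mu}L\langle g_i-g_j,x_i-x_j\rangle}{2(1-\mu/L)} .$$

Take $L=K$ and $\mu=1/K$. The right side is then at most $D_{ij}/(2K-2)\le D_{ij}/K$. With $f_i=(27/K)\sum_{k\ge i}\|p_k\|^2$, both orders of each pair follow from (17).

The bounds on $D_{ij}$ in lemma (3) show that $x_i$ converges; translate its limit to 0. Since $g_i\to0$ and $f_i\to0$, the inequalities persist when the triple $(0,0,0)$ is adjoined. Any initial part of the trajectory is therefore interpolated, in a finite-dimensional space, by an admissible function with minimum 0.

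By (2), $x_{i+1}$ is the unique minimizer along $p_i$, so $A_3(\beta)$ follows the trajectory. As $f_{rm}=q^rf_0$, we obtain

$$N_{\rm all}\ge\frac m{\log(1/q)}\ge\frac{K}{5400\,\beta\Lambda},$$

and (15) follows.

**Choice of the design parameter** Combining theorems (2), (3) and (4) gives the following.

**Theorem 5** For $\beta=\kappa^{-1/2}$,

$$(24)\qquad N_{\rm all}\le8\kappa,\qquad N_{\rm quad}\sim\frac{\kappa^{3/4}}{4\sqrt2}\quad(\kappa\to\infty).$$

Conversely, consider any choice $\beta=\beta(\kappa)\ge\exp(-c\sqrt\kappa)$. If $N_{\rm all}=O(\kappa)$, then $N_{\rm quad}=\Omega(\kappa^{3/4}/\sqrt{\log\kappa})$. If $N_{\rm quad}=O(\sqrt\kappa)$, then $N_{\rm all}=\Omega(\kappa^{3/2}/\log\kappa)$.

Proof: Relations (24) follow from (11) and (12). If $N_{\rm all}=O(\kappa)$, then (15) gives $1/\beta=O(\sqrt\kappa\log\kappa)$, and (10) applies. If $N_{\rm quad}=O(\sqrt\kappa)$, then (10) gives $\beta=O(1/\kappa)$, and (15) applies.

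## III. NUMERICAL VALUES

Table 1 evaluates (5); no experiments are involved. By (11), $\sigma$ is the limit, as $\kappa\to\infty$, of the worst-case step count of steepest descent divided by that of $A_3(\beta)$ on quadratics.

| $\beta$ | Length $m$ of the worst runs | Speed-up $\sigma$ |
|---|---|---|
| 1/4 | 2 | 2 |
| $10^{-1}$ | 2 | 3.125 |
| $10^{-2}$ | 7 | 12.39 |
| $10^{-3}$ | 22 | 42.81 |
| $10^{-4}$ | 71 | 139.45 |

TABLE 1 Limiting speed-up over steepest descent on quadratic functions.

**Remark 2** For $\beta>1/2$, theorem (1) and lemma (2) with $(m,t)=(1,2)$ give $N_{\rm quad}\sim\kappa/4$. A test which confines the direction to a fixed angle of less than $45^\circ$ from $-g_i$ thus yields no limiting gain.

## CONCLUSIONS

The parameter $\beta$ governs a definite exchange. Lowering it gains a factor of order $\beta^{-1/2}$ on quadratics, until the conjugate gradient order is reached at $\beta\approx1/\kappa$. On general strongly convex functions, it costs at most a constant factor down to $\beta\approx\kappa^{-1/2}$. Below that value, the cost grows like $1/\beta$, up to a logarithm, throughout the range of theorem (4).

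Three finer points are not settled here. They are the exact speed-up for $1/4<\beta\le1/2$, the logarithmic gap between (12) and (15), and whether the term $\kappa$ in theorem (3) is needed when $\kappa^{-1/2}\ll\beta\ll1$. All the results assume exact line searches, and the dimension in theorem (4) grows with the number of steps.

## REFERENCES

1. E. Messerli, "Hybrid Conjugate Gradient-Steepest Descent Algorithms for Unconstrained Minimization," Electronics Research Laboratory, University of California, Berkeley.

2. R. Fletcher and C. M. Reeves, "Function Minimization by Conjugate Gradients," The Computer Journal, Vol. 7, 1964, pp. 149-154.

3. P. Wolfe, "A Method of Conjugate Subgradients for Minimizing Nondifferentiable Functions," and C. Lemaréchal, "An Extension of Davidon Methods to Non Differentiable Problems," both in Mathematical Programming Study 3, 1975.

4. Y. H. Dai and Y. Yuan, "Global Convergence of the Method of Shortest Residuals," Numerische Mathematik, Vol. 83, 1999, pp. 581-598.

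5. D. F. Shanno, "Globally Convergent Conjugate Gradient Algorithms," Mathematical Programming, Vol. 33, 1985, pp. 61-67.

6. R. Chan–Renous-Legoubin and C. W. Royer, "A Nonlinear Conjugate Gradient Method with Complexity Guarantees and its Application to Nonconvex Regression," EURO Journal on Computational Optimization, Vol. 10, 2022.

7. G. E. Forsythe, "On the Asymptotic Directions of the s-Dimensional Optimum Gradient Method," Numerische Mathematik, Vol. 11, 1968, pp. 57-76.

8. S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear Conjugate Gradient Methods: Worst-Case Convergence Rates via Computer-Assisted Analyses," arXiv:2301.01530.

9. E. de Klerk, F. Glineur, and A. B. Taylor, "On the Worst-Case Complexity of the Gradient Method with Exact Line Search for Smooth Strongly Convex Functions," Optimization Letters, Vol. 11, 2017; arXiv:1606.09365, Theorems 1.2 and 5.1.

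10. S. Karimi and S. Vavasis, "Nonlinear Conjugate Gradient for Smooth Convex Functions," arXiv:2111.11613.

11. M. R. Hestenes and E. Stiefel, "Methods of Conjugate Gradients for Solving Linear Systems," Journal of Research of the National Bureau of Standards, Vol. 49, 1952, pp. 409-436.

12. A. Greenbaum, "Comparison of Splittings Used with the Conjugate Gradient Algorithm," Numerische Mathematik, Vol. 33, 1979, pp. 181-193.

13. K. C. Kiwiel, "An Aggregate Subgradient Method for Nonsmooth Convex Minimization," Mathematical Programming, Vol. 27, 1983, pp. 320-341.

14. I. Kuruzov, I. Dorofeev, and A. Gasnikov, "Forgetting Matters: When Subspace Optimization Accelerates without the Strong Convexity Parameter," arXiv:2611.00727.

15. M. J. D. Powell, "Restart Procedures for the Conjugate Gradient Method," Mathematical Programming, Vol. 12, 1977, pp. 241-254.

16. A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

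17. A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods," Mathematical Programming, Vol. 161, 2017, pp. 307-345.
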